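# Exchanging Head Regularity for Adapter Complexity: The Best Caulking Exponent of a Task Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caulking adapts a pre-trained model by training an adapter between a frozen feature extractor and a frozen head. If the head is $\alpha$-Hölder and the adapter is a layer of $\beta$-smooth functions of $t$ variables, the known error rate depends only on the exponent $\alpha\beta/t$. We ask what can be gained by changing the frozen parts. First, we prove that the three parameters are exactly interchangeable. Any model can be rebuilt, without data and without losing a single target, to have any other parameters with the same exponent, provided the new $\beta$ is not an integer. Second, we characterize the best exponent available for a family of tasks. It is determined by the size of the smallest lookup table from which a task can be evaluated with a bounded number of non-adaptive reads. Metric entropy does not determine it: some families can be learned at an almost parametric rate, yet no frozen model gives them a better exponent than a model built with no data.

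## 1 Introduction

Adapter-based fine-tuning freezes most of a pre-trained network and trains a small component inside it (Houlsby et al., 2019). Fukuchi, Hataya and Matsui (2026) formalize this as *caulking*. The target regression function is written as $g_h\circ g_a\circ g_e$, where the extractor $g_e$ and the head $g_h$ are frozen and the adapter $g_a$ is fitted by least squares. Suppose that $g_h$ is $\alpha$-Hölder and that each coordinate of $g_a$ is a $\beta$-smooth function of $t$ features. With $n$ target samples, their main theorem gives

$$\mathbb E\|f_n-f^*\|^2_{L^2(Q_X)}\le C\,n^{-\frac{2\kappa}{2\kappa+1}}\,\mathrm{polylog}(n),\qquad \kappa=\frac{\alpha\beta}{t}.\tag{1}$$

They explain scaling laws by the hypothesis that better frozen parts permit simpler adapters, and hence a larger $\kappa$.

This analysis takes the frozen parts as given. It does not say whether a rough head with a smooth adapter can do the work of a Lipschitz head with a rough adapter, although (1) treats them alike. Nor does it say how far $\kappa$ can be raised. For a single task there is no limit, because the extractor can compute the answer. A pre-trained model has to serve many tasks, which leads to our question:

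> Given a family of downstream tasks, for which $(\alpha,\beta,t)$ is there one frozen model that caulks all of them?

**Contributions.** We show that, apart from a boundary case, the answer depends on $(\alpha,\beta,t)$ only through $\kappa$ (Theorem 1). For example, a head can be made Lipschitz and its adapter univariate. An adapter can also be made arbitrarily smooth at the price of a rougher head. These conversions are exact identities, and they lose nothing in the exponent when the new smoothness is not an integer.

We then identify the threshold for every subfamily $\mathcal F$ of a Hölder ball (Theorem 2):

$$\kappa^*(\mathcal F)=1/\sigma^*(\mathcal F).\tag{2}$$

Here $\sigma^*$ is the space exponent of non-adaptive data structures that evaluate members of $\mathcal F$ with a bounded number of reads.

Two separations follow from this connection. A Hölder ball has a subfamily of entropy $O(\log^2(1/\varepsilon))$ whose threshold equals that of the whole ball (Theorem 3). For single-index tasks, no frozen model gives a one-layer adapter the exponent of a two-layer adapter (Theorem 4).

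Complete proofs are in Appendix A.

## 2 Related Work

**Caulking and Compositional Regression.** The product of outer and inner smoothness governs the rates of Schmidt-Hieber (2020) and Fukuchi et al. (2026). These works start from a factorization and deduce a rate. We determine which factorizations exist. We know of no earlier conversion theorem for frozen models, or characterization such as (2).

**Superpositions.** Kolmogorov (1957) represented every continuous function by fixed inner functions, univariate outer functions and addition. Vitushkin (1954) found that the ratio of dimension to smoothness obstructs smooth superpositions, and metric entropy explains this obstruction (Kolmogorov and Tikhomirov, 1959).

The closest positive result is due to Schmidt-Hieber (2021). For $s\le1$, he represents $s$-Hölder functions of $d$ variables by a discontinuous inner function and an outer function of exponent $s\log2/(d\log3)$ on the Cantor set. He also shows that this construction does not transfer higher smoothness. Lai and Shen (2021) take regularity of the outer function as an assumption, and Song et al. (2025) construct approximate superpositions. Our Corollary 1 covers all orders of smoothness, uses a continuous extractor, and attains the critical exponent. Its head is nonlinear, so it is not an additive superposition.

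**Coding and Data Structures.** We borrow shifted grids from Kolmogorov (1957) and the incremental coding of Taylor coefficients from Kolmogorov and Tikhomirov (1959). Related codes underlie bit-extraction networks (Yarotsky and Zhevnerchuk, 2020). Colored multiscale covers appear in Assouad (1983) and Lang and Schlichenmaier (2005).

Our tables are a non-adaptive form of the cell-probe model (Yao, 1981). Theorem 3 adapts the counting argument of Miltersen (1993). Theorem 4 uses cell sampling (Panigrahy et al., 2010; Larsen, 2012).

## 3 Caulking a Family of Tasks

**Notations.** We write $|\cdot|$ for the maximum norm and $\mathrm{vol}$ for Lebesgue measure. For $s>0$, let $r=\lceil s\rceil-1$. The ball $\mathcal H^s_d$ consists of the functions on $[0,1]^d$ whose derivatives of order at most $r$ are bounded by $1$, and whose derivatives of order $r$ are $(s-r)$-Hölder with constant $1$. Positive constants $c,C$ may change between lines. They never depend on the target, the evaluation point or the scale.

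**Problem Setup.** A *type* is a triple $\tau=(\alpha,\beta,t)\in(0,1]\times(0,\infty)\times\mathbb N$. Its *exponent* is $\kappa(\tau)=\alpha\beta/t$.

**Definition 1 (Model).** A model of type $\tau$ and width $k<\infty$ consists of a measurable extractor $g_e=(e_1,\dots,e_k):\mathcal X\to([0,1]^t)^k$ and an $\alpha$-Hölder head $g_h:\mathbb R^k\to\mathbb R$. It *caulks* $f$ if there are $g_1,\dots,g_k\in\mathcal H^\beta_t$ such that

$$f(x)=g_h\big(g_1(e_1(x)),\dots,g_k(e_k(x))\big)\qquad\text{for all }x\in\mathcal X.$$

The adapter class $\mathcal G=(\mathcal H_t^\beta)^k$ is one layer of the sparse Hölder class used by Fukuchi et al., with a fixed sparsity pattern. It is $(\beta/t)$-complex in their sense, which gives (1) under their regression assumptions. Since $\mathcal G$ is compact, Definition 1 is equivalent to their $(0,\mathcal G)$-caulkability under every covariate distribution.

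The *caulking exponent* $\kappa^*(\mathcal F)$ is the supremum of the exponents of models that caulk every $f\in\mathcal F$. The model may depend on $\mathcal F$ arbitrarily, so this supremum allows unlimited pre-training.

**Motivating Example.** With the identity as head and extractor, the type $(1,\frac12,1)$ caulks all of $\mathcal H_1^{1/2}$. The type $(\frac13,\frac32,1)$ has the same exponent, but its adapters are continuously differentiable. To replace the first type, a single frozen model would have to produce every function in $\mathcal H_1^{1/2}$ from differentiable adapters, with no slack in the entropy exponent. We will see that this is possible. For the type $(\frac12,1,1)$, which also has exponent $\frac12$, it is impossible.

**Definition 2 (Conversion).** A type $\tau$ *converts* to $\tau'$ if, for every model of type $\tau$, some model of type $\tau'$ caulks every function that the first model caulks.

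**Remark.** A conversion preserves $\epsilon$-caulkability for every $\epsilon$ and every covariate distribution, because the new model can reproduce every fit of the old one.

## 4 Analysis of the Caulking Exponent

**Conversion Between Types.** Our first result says that the exponent orders the types.

**Theorem 1.** *Let $\tau$ and $\tau'=(\alpha',\beta',t')$ be types.*

1. *If $\kappa(\tau')<\kappa(\tau)$, or if $\kappa(\tau')=\kappa(\tau)$ and $\beta'\notin\mathbb N$, then $\tau$ converts to $\tau'$. The new extractor is the old one followed by a Hölder continuous map.*
2. *If $\kappa(\tau')>\kappa(\tau)$, then $\tau$ does not convert to $\tau'$.*
3. *If $s\notin\mathbb N$, $\beta'\in\mathbb N$ and $\kappa(\tau')=s/d$, then no model of type $\tau'$ caulks $\mathcal H^s_d$. Hence $(1,s,d)$ does not convert to $\tau'$.*

Applying the first part to the identity model of type $(1,s,d)$ gives a model that needs no source data.

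**Corollary 1.** *Suppose that $\alpha\beta/t<s/d$, or that equality holds and $\beta\notin\mathbb N$. Then one model of type $(\alpha,\beta,t)$, with a Hölder continuous extractor, caulks all of $\mathcal H^s_d$.*

At equality, (1) becomes the minimax rate $n^{-2s/(2s+d)}$ of Stone (1982), up to logarithms. Taking $\alpha$ small makes $\beta/t$ as large as desired. A simple adapter class is therefore evidence of useful pre-training only when the regularity of the head is also controlled.

**Lookup Tables.** To locate the threshold, we use a complexity measure that involves no smoothness.

**Definition 3 (Table exponent).** An *$\varepsilon$-scheme* for $\mathcal F$ with $M$ words of $w$ bits and $k$ probes consists of measurable maps $\pi_1,\dots,\pi_k:\mathcal X\to\{1,\dots,M\}$ and a table $T_f\in(\{0,1\}^w)^M$ for each $f\in\mathcal F$. For all $f,f'\in\mathcal F$ and $x\in\mathcal X$, it must satisfy

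$$T_f(\pi_i(x))=T_{f'}(\pi_i(x))\ \text{ for all }i\quad\Longrightarrow\quad|f(x)-f'(x)|\le\varepsilon .$$

Let $\sigma^*(\mathcal F)$ be the infimum of all $\sigma>0$ such that, for some fixed $k$ and $C$, every $\varepsilon\in(0,\frac12]$ admits an $\varepsilon$-scheme with $M\le C\varepsilon^{-\sigma}$ and $w\le C\log_2(1/\varepsilon)$.

The probes depend on $x$ and not on the task, just as a frozen extractor does.

**Theorem 2.** *Let $\mathcal F\subseteq\mathcal H^s_d$ for some $s>0$. Then $\kappa^*(\mathcal F)=1/\sigma^*(\mathcal F)$, where $1/0=\infty$. Moreover, every type with exponent below this value has a model that caulks $\mathcal F$.*

### 4.1 Example: A Thin Subfamily of a Hölder Ball

A table determines its task to accuracy $\varepsilon$, so its size in bits is at least the metric entropy $\log_2 N(\varepsilon,\mathcal F,\|\cdot\|_\infty)$. The two can be very far apart.

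**Theorem 3.** *For every $s>0$ and $d\ge1$, there is $\mathcal F_0\subset\mathcal H^s_d$ such that*

$$\log N(\varepsilon,\mathcal F_0,\|\cdot\|_\infty)\le C\log^2(1/\varepsilon)\quad(0<\varepsilon\le\tfrac12),\qquad \kappa^*(\mathcal F_0)=\kappa^*(\mathcal H^s_d)=s/d.$$

- A learner who knows $\mathcal F_0$ attains risk $O(n^{-1}\log^2n)$ by least squares, by the covering-number bound in Fukuchi et al. (2026).
- No model that caulks $\mathcal F_0$, of any finite width, makes the exponent in (1) better than that of the data-free model in Corollary 1.

Knowledge of this family is statistically valuable, but placing it in the frozen parts cannot raise the exponent.

## 5 Comparison with Deeper Adapters

Fukuchi et al. measure adapter complexity by depth in their experiments. The frozen parts can absorb changes in smoothness and input dimension, but they cannot always absorb depth.

Let $x_0$ be the center of $[0,1]^d$. Let $\mathcal S^s_d$ be the family of functions $x\mapsto\varphi(\omega\cdot(x-x_0))$, where $\|\omega\|_2=1$ and $\varphi$ lies in the $s$-Hölder unit ball on $\mathbb R$. This is a class of two-layer adapters. Its entropy is $O(\varepsilon^{-1/s})$, so with the identity as head and extractor it yields (1) with $\kappa=s$.

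**Theorem 4.** *Let $d\ge2$. Every model of width $k$ in the sense of Definition 1 that caulks $\mathcal S^s_d$ has exponent at most $\frac{4k}{4k+1}s$.*

The second layer of an adapter is evaluated at a location that depends on the task. A frozen extractor must choose its locations in advance.

## 6 Proof Sketch

The main step toward Theorem 1 is a code that stores a function in smooth functions of a different number of variables. One evaluation per channel recovers its value at a point.

**Proposition 1.** *Let $s,\beta>0$ with $\beta\notin\mathbb N$, and let $d,t\in\mathbb N$. There are Hölder maps $u_1,\dots,u_K:[0,1]^d\to[0,1]^t$ and, for each $f\in\mathcal H^s_d$, functions $G^f_1,\dots,G_K^f\in\mathcal H^\beta_t$, such that for all $f,f',x$,*

$$|f(x)-f'(x)|^{d/s}\le C\max_\ell\big|G^f_\ell(u_\ell(x))-G^{f'}_\ell(u_\ell(x))\big|^{t/\beta}.$$

An inequality of this form produces a head.

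**Lemma 1 (Head).** *Let $Z\subseteq[0,1]^D$ and $\alpha\in(0,1]$. Let $(F_\theta,G_\theta):Z\to\mathbb R\times\mathbb R^K$ be a uniformly bounded family with a common Hölder exponent and constant. Suppose that, for some $a\ge\alpha$ and all $\theta,\theta',z$,*

$$|F_\theta(z)-F_{\theta'}(z)|\le C|G_\theta(z)-G_{\theta'}(z)|^a .$$

*Then there are a Hölder map $\Sigma:[0,1]^D\to[0,1]^{K_0}$ and an $\alpha$-Hölder function $h$ with $F_\theta(z)=h(\Sigma(z),G_\theta(z))$ for all $\theta,z$.*

To prove Proposition 1, we describe $f$ by a bounded number of bits for each cell of a few multiscale grids. Each cell needs an address, and the addresses must vary continuously without wasting space.

Put $\lambda=8d+9$. A *cell* of level $j\ge0$ is a set $S=\lambda^{-j}(n+[0,1)^d)\subseteq[0,1)^d$ with $n\in\mathbb Z^d$. Its *core* is $S^\circ=\lambda^{-j}(n+[\frac2\lambda,1-\frac2\lambda)^d)$.

**Lemma 2 (Addresses).** *There is a Hölder continuous, measure-preserving map $E:[0,1)^d\to[0,1]$ with $\operatorname{diam}E(S^\circ)\le C\,\mathrm{vol}(S)$ for every cell $S$.*

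We store the bits as coefficients of bumps. The edge of a coarse bump could cancel a fine bump and hide its bit. The next lemma prevents this.

**Lemma 3 (Storage).** *Let $\beta\notin\mathbb N$. There are an integer $\Lambda\ge2$ and finitely many families $\mathcal I_\xi$ of open cubes in $\mathbb R^t$ with the following properties. Each cube $I$ has a level $i\ge0$, side at most $\Lambda^{-i}$, and a function $\phi_I\ge0$ that vanishes outside $I$ and has maximum at least $c\Lambda^{-i\beta}$.*

1. *For every $u$ and $i$, some cube of level $i$ has $\phi_I(u)\ge c\Lambda^{-i\beta}$. For $i\ge1$, each family has at least $c\Lambda^{it}$ cubes of level $i$ inside $[0,1]^t$.*
2. *For every $b\in\{0,1\}^{\mathcal I_\xi}$, the function $\Phi_b=\sum_{I\in\mathcal I_\xi}b_I\phi_I$, restricted to $[0,1]^t$, belongs to $\mathcal H^\beta_t$.*
3. *If $b,b'\in\{0,1\}^{\mathcal I_\xi}$ and $b_I\ne b'_I$, then $|\Phi_b-\Phi_{b'}|\ge\phi_I/2$ everywhere.*

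Theorem 2 follows by storing lookup tables in adapters and applying Lemma 1. Theorems 3 and 4 are lower bounds on tables.

## 7 Conclusion

For one-layer Hölder adapters, the exponent in the caulking bound also determines which types of model can replace one another, outside the integer boundary case. Its best value for a task family is set by non-adaptive lookup complexity. These are existence results: the widths and constants are large, and we do not claim that the heads can be computed efficiently.

**Open question.** Is $\kappa^*(\mathcal S_d^s)<s$? The gap in Theorem 4 closes as the width grows, so by Theorem 2 an answer requires a stronger table lower bound or a new data structure. We also leave open the full classification of equal exponents when $\beta'$ is an integer.

## A Missing Proofs

We use five classical facts.

- **Assouad (1983).** For $\vartheta\in(0,1)$, there is a map $\Sigma:[0,1]^D\to[0,1]^{K_0}$ with $c|z-z'|^\vartheta\le|\Sigma(z)-\Sigma(z')|\le C|z-z'|^\vartheta$.
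- **McShane (1934).** For $\alpha\le 1$, a real $\alpha$-Hölder function on a subset of $\mathbb R^K$ has an $\alpha$-Hölder extension to $\mathbb R^K$.
- **Milne (1980).** There is a measure-preserving, $(1/t)$-Hölder curve $H:[0,1]\to[0,1]^t$.
- **Stein (1970, Chapter VI, Theorem 2).** On an open set $I\subsetneq\mathbb R^t$, there is a smooth function comparable to $D_I=\operatorname{dist}(\cdot,I^c)$ whose derivatives of order $l$ are bounded by $C_lD_I^{1-l}$. The constants do not depend on $I$.
- **Birman and Solomyak (1967).** If $\beta\in\mathbb N$ and $t<p<\infty$, a ball of radius $\zeta$ in $W^{\beta,p}([0,1]^t)$ has uniform-norm $\epsilon$-entropy at most $C(\zeta/\epsilon)^{t/\beta}$ for $\epsilon\le\zeta$.

### A.1 Proof of Theorem 1

**Part 1.** If $\beta'$ is an integer, the inequality between the exponents is strict, and we may increase $\beta'$ slightly. The smoother ball lies in a constant multiple of the original one, and the head absorbs that constant. So assume $\beta'\notin\mathbb N$.

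Take a model of type $\tau=(\alpha,\beta,t)$ and width $k$. Use Proposition 1 to code $\mathcal H_t^\beta$ by functions in $\mathcal H_{t'}^{\beta'}$. For $\theta=(g_1,\dots,g_k)$ and $z\in([0,1]^t)^k$, set

$$F_\theta(z)=g_h(g_1(z_1),\dots,g_k(z_k)),\qquad G_\theta(z)=\big(G_\ell^{g_i}(u_\ell(z_i))\big)_{i,\ell}.$$

These maps are uniformly bounded and uniformly Hölder. They satisfy the hypothesis of Lemma 1 with

$$a=\alpha\cdot\frac\beta t\cdot\frac{t'}{\beta'}=\alpha'\frac{\kappa(\tau)}{\kappa(\tau')}\ge\alpha'.$$

Lemma 1 therefore supplies an $\alpha'$-Hölder head. The new extractor computes $z=g_e(x)$ and outputs the points $u_\ell(z_i)$, together with a point $(\Sigma_l(z),0,\dots,0)$ for each coordinate of $\Sigma$. The latter channels use the adapter $v\mapsto v_1$.

**Part 2.** Choose $s$ with $\kappa(\tau)<s<\kappa(\tau')$. By Part 1, a model of type $\tau$ caulks $\mathcal H_1^s$. By Theorem 3, whose proof does not use Part 2, no model of type $\tau'$ does.

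**Part 3.** Apply Lemma 3 with $(s,d)$ in place of $(\beta,t)$. Draw $\Phi_b\in\mathcal H_d^s$ from one family, with independent fair bits. For a small $c_0>0$, two such functions within uniform distance $c_0\Lambda^{-is}$ have the same bits on all level-$i$ cubes inside $[0,1]^d$. A set of that diameter therefore has outer probability at most $\exp(-c\Lambda^{id})$.

Fix a model of type $\tau'$ and width $k$, and let $\zeta>0$. The ball $\mathcal H_{t'}^{\beta'}$ lies in the separable space $W^{\beta',t'+1}$. Hence the adapter class is a countable union of pieces, each contained in a product of $k$ Sobolev balls of radius $\zeta$.

Apply the Birman–Solomyak bound with $\epsilon$ a small multiple of $\Lambda^{-is/\alpha'}$. Since $st'/(\alpha'\beta')=d$, for large $i$ the targets produced by one piece are covered by $\exp(C\zeta^{t'/\beta'}\Lambda^{id})$ sets of diameter $c_0\Lambda^{-is}$. Choose $\zeta$ with $C\zeta^{t'/\beta'}<c$ and let $i\to\infty$. Each piece produces a null set of targets, so almost surely $\Phi_b$ is not caulked. ∎

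### A.2 Proof of Proposition 1

**Patches.** For $a=0,\dots,d$, define

$$y_a(x)=\frac x2+\frac{a}{2(d+1)}(1,\dots,1)\in[0,1)^d.$$

A *patch* of level $j$ is a nonempty set $P=y_a^{-1}(S^\circ)$, labeled by $(a,S)$, where $S$ has level $j$. Its diameter is at most $2\lambda^{-j}$.

The patches of each level cover $[0,1]^d$. Indeed, $\lambda\equiv1\pmod{2(d+1)}$, so the $l$th coordinate of $\lambda^jy_a(x)$ equals $\lambda^jx_l/2+a/(2(d+1))$ modulo $1$. The arc excluded by the cores has length $4/\lambda<1/(2(d+1))$. Each coordinate thus excludes at most one of the $d+1$ values of $a$.

**Messages.** Fix a point $x_P$ in each patch. For $P$ of level $j$, consider the integers

$$\big\lfloor\lambda^{j(s-|\mu|_1)}\partial^\mu f(x_P)\big\rfloor,\qquad|\mu|_1<s.$$

The *message* of $f$ on $P$ is the list of their residues modulo a large constant $q$.

Suppose that $f$ and $f'$ have equal messages on patches $P_0,\dots,P_j$ of levels $0,\dots,j$, all containing $x$. We claim that the integers themselves agree. At level $0$ they lie in $\{-1,0,1\}$, so $q\ge3$ suffices. If they agree at level $i$, Taylor's theorem gives

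$$|\partial^\mu(f-f')(x')|\le C\lambda^{-i(s-|\mu|_1)}\qquad\text{whenever }|x'-x_{P_i}|\le4\lambda^{-i}.\tag{3}$$

At level $i+1$, the integers then differ by at most $C\lambda^s+1$. Taking $q$ larger than this proves the claim by induction. By (3), it follows that

$$|f(x)-f'(x)|\le C\lambda^{-js}.\tag{4}$$

**Storage.** Put $v_a=H\circ E\circ y_a$. Let $i(j)$ be the largest integer $i$ with $\Lambda^{-it}\ge\lambda^{-jd}$. For each $a$ and each cube $I$ of level $i$ from Lemma 3, list the patches $(a,S)$ whose level $j$ satisfies $i(j)=i$ and for which $H(E(S^\circ))$ meets $I$.

These lists have bounded length. By Lemma 2, all listed cores are mapped into one cube of side $C\Lambda^{-i}$, whose preimage under $H\circ E$ has volume at most $C\Lambda^{-it}$. Each listed core has volume at least $c\Lambda^{-it}$. Cores of one level are disjoint, and boundedly many levels occur.

Write the messages on each list, in a fixed order, as a bit string padded to a common length $B$. For each $a$, each family $\mathcal I_\xi$ and each $l\le B$, create a channel with input $v_a$. Its function is $\Phi_b$, where $b_I$ is the $l$th bit of the string for $(a,I)$. This function belongs to $\mathcal H_t^\beta$.

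**Recovery.** Fix $f,f',x$. If all patches containing $x$ carry equal messages, (4) gives $f(x)=f'(x)$. Otherwise, let $(a,S)$ be such a patch with different messages and with least level $j$. Then $|f(x)-f'(x)|^{d/s}\le C\lambda^{-jd}$, by (4) at level $j-1$, or by boundedness if $j=0$.

Choose a cube $I$ of level $i(j)$ with

$$\phi_I(v_a(x))\ge c\Lambda^{-i(j)\beta}\ge c\lambda^{-jd\beta/t}.$$

Since $v_a(x)\in I$, the patch is on the list for $(a,I)$, so the two bit strings differ. By Lemma 3(3), the outputs of some channel differ by at least $c\lambda^{-jd\beta/t}$. ∎

### A.3 Proof of Lemma 1

Let $\vartheta\in(0,1)$ be a common Hölder exponent, and take $\Sigma$ from Assouad's theorem. Let $\Delta$ be the distance between $(\Sigma(z),G_\theta(z))$ and $(\Sigma(z'),G_{\theta'}(z'))$. Then $|z-z'|^\vartheta\le C\Delta$, and hence $|G_\theta(z)-G_{\theta'}(z)|\le C\Delta$. Since $\Delta$ is bounded,

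$$|F_\theta(z)-F_{\theta'}(z')|\le C\Delta^a+C\Delta\le C\Delta^\alpha .$$

Thus $(\Sigma(z),G_\theta(z))\mapsto F_\theta(z)$ is well defined and $\alpha$-Hölder. McShane's theorem extends it. ∎

### A.4 Proof of Lemma 2

We alternate two operations. Smoothing restores continuity, and sorting restores the uniform distribution.

Let $\psi$ be the distribution function of $\sum_{i\ge1}X_i\lambda^{-i}$, where the $X_i$ are independent and uniform on $\{0,\lambda-1\}$. This Cantor function is continuous and is constant on every interval $\lambda^{-i}(n+[\frac1\lambda,1-\frac1\lambda])$. It varies by at most $2^{1-i}$ on any interval of length $\lambda^{-i}$.

For a cell $S=\lambda^{-j}(n+[0,1)^d)$, let $S^+=\lambda^{-j}(n+[\frac1\lambda,1-\frac1\lambda)^d)$. Set

$$L=d+2+\lceil d\log_2\lambda\rceil,\qquad j_p=L^p,\qquad\delta_p=\lambda^{-dj_p}.$$

We construct step functions $E_p$ that assign the values $0,\delta_p,\dots,1-\delta_p$ bijectively to the cells of level $j_p$. Choose any such $E_0$.

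**Smoothing.** Write $J=j_p$ and $\eta=\lambda^{-(d+1)J}$. Let $\tilde E_p$ be the multilinear interpolation on $[0,\lambda^J]^d$ of the lattice values $E_p(\lambda^{-J}n)$, where a coordinate $n_l=\lambda^J$ is replaced by $\lambda^J-1$. It is $d$-Lipschitz. Define a continuous staircase by

$$A(\lambda^{-J}(n+u))=n+\psi\big((u-1+\eta)_+/\eta\big),\qquad n\in\mathbb Z,\ u\in[0,1),$$

and put $F_p(y)=\tilde E_p(A(y_1),\dots,A(y_d))$. It has four properties.

(a) $F_p=E_p$ outside a union of cells of level $(d+2)J$ whose total volume is at most $d\eta\le\delta_p$.

(b) $F_p$ is constant on $S^+$ for every cell $S$ of level at least $J$. Below level $(d+2)J$, the sides of $S^+$ miss the intervals on which $A$ rises. From that level on, the claim follows from the constancy property of $\psi$.

(c) $F_p(y)$ is a convex combination of the values of $E_p$ on the level-$J$ cell containing $y$ and the cells touching it.

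(d) If $|y-y'|\le2\lambda^{-j_{p+1}}$, then $|F_p(y)-F_p(y')|\le C2^{-(L-d-2)J}\le C\delta_p$.

**Sorting.** Sort the cells of level $j_{p+1}$ by the value of $F_p$ at their centers. Break ties by the lexicographic order of the cell tree, in which the descendants of any cell are consecutive. On each cell, let $E_{p+1}$ be the total volume of the preceding cells.

By (a), a cell with center value $v$ receives a value in $[v-\delta_p,v+2\delta_p]$. Together with (d), this gives

$$\|E_{p+1}-F_p\|_\infty\le C\delta_p.\tag{5}$$

Let $S$ have level in $[j_p,j_{p+1})$. By (b), all level-$j_{p+1}$ cells in $S^+$ are tied. Any cell sorted between two of them is then lexicographically between them, so it lies in $S$. Therefore

$$\operatorname{diam}E_{p+1}(S^+)\le\mathrm{vol}(S).\tag{6}$$

**The limit.** Property (c) for $F_{p+1}$, with (5) and (d), gives $\|F_{p+1}-F_p\|_\infty\le C\delta_p$. Thus $F_p$ converges uniformly to some $E$, with $\|E-F_p\|_\infty\le C\delta_p$. By (5), $E_p$ has the same uniform limit, so $E$ preserves measure.

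If $\lambda^{-j_{p+2}}<|y-y'|\le\lambda^{-j_{p+1}}$, then (d) gives

$$|E(y)-E(y')|\le C\delta_p\le C|y-y'|^{d/L^2}.$$

Hence $E$ is Hölder continuous.

Finally, let $S$ have level in $[j_p,j_{p+1})$. For $y\in S^\circ$, the cells used by (c) for $F_{p+1}(y)$ all lie in $S^+$. By (6),

$$\operatorname{diam}E(S^\circ)\le\mathrm{vol}(S)+C\delta_{p+1}\le C\,\mathrm{vol}(S).$$

Level $0$ is trivial. ∎

### A.5 Proof of Lemma 3

Take $\Lambda$ large and odd, and put $\rho=3/(2\Lambda)$. For $\xi\in\{0,\frac1{\Lambda-1},\dots,\frac{\Lambda-2}{\Lambda-1}\}^t$, the level-$i$ cubes of $\mathcal I_\xi$ are

$$\Lambda^{-i}\big(n+\xi+(-\rho,\rho)^t\big),\qquad n\in\mathbb Z^t.$$

For fixed $i$ and $\xi$, they are disjoint. Let $\phi_I$ be the $\beta$th power of Stein's regularized distance on $I$, extended by zero. On $I$,

$$cD_I^\beta\le\phi_I\le CD_I^\beta,\qquad|\partial^\mu\phi_I|\le C_\mu D_I^{\beta-|\mu|_1},\tag{7}$$

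with constants independent of $\Lambda$.

**Property 1.** Every point is within $\Lambda^{-i}/(2(\Lambda-1))$ of the center of some level-$i$ cube. For that cube, $D_I\ge\Lambda^{-i}/(2\Lambda)$ at the point. The count of cubes and the bound on $\max\phi_I$ follow directly from the construction.

**Property 3.** Let $I,I'\in\mathcal I_\xi$ have levels $i<i'$. Since $\Lambda\xi\equiv\xi\pmod1$ and $\Lambda$ is odd, each face coordinate $v=\Lambda^{-i}(n_l+\xi_l\pm\rho)$ of $I$ satisfies $\Lambda^{i'}v\equiv\xi_l+\frac12\pmod1$. For $u\in I\cap I'$, it follows that

$$D_I(u)\ge(\tfrac12-\rho)\Lambda^{-i'}\ge\tfrac{\Lambda-3}{3}D_{I'}(u).\tag{8}$$

Fix $\Lambda\ge9$ so large that (7) and (8) give $\phi_I(u)\ge3\phi_{I'}(u)$. In $\sum_I(b_I-b_I')\phi_I(u)$, the first nonzero term is then the largest in absolute value, and all later terms together have at most half its size. This proves Property 3.

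**Property 2.** Let $r=\lfloor\beta\rfloor$. By (7), each $\phi_I$ is $C^r$, and the series over levels converges uniformly with its derivatives up to order $r$. Let $|\mu|_1=r$ and $h=|u-v|$. We bound $|\partial^\mu\Phi_b(u)-\partial^\mu\Phi_b(v)|$.

A cube with $D_I(u)\ge2h$ contributes at most $ChD_I(u)^{\beta-r-1}$, by the mean value theorem. Every other cube has $D_I(u),D_I(v)\le3h$ and contributes at most $C(D_I(u)^{\beta-r}+D_I(v)^{\beta-r})$.

By (8), the nonzero distances at each point decrease geometrically. Since $0<\beta-r<1$, both sums are at most $Ch^{\beta-r}$. Multiplying all $\phi_I$ by one small constant proves Property 2. ∎

### A.6 Proof of Theorem 2

**Lemma 4.** *If a model of width $k$ and exponent $\kappa$ caulks $\mathcal F$, then $\mathcal F$ has $\varepsilon$-schemes with $k$ probes, $M\le C\varepsilon^{-1/\kappa}$ and $w\le C\log_2(1/\varepsilon)$.*

*Proof.* Partition $[0,1]^t$ into cubes of side $r$, a small multiple of $\varepsilon^{1/(\alpha\beta)}$. Choose an adapter for each $f$. For each channel $i$ and cube, store in one word the derivatives of $g_i$ of order less than $\beta$ at the center, rounded to multiples of $r^\beta$. Probe $i$ reads the word of the cube containing $e_i(x)$.

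If the probed words agree, Taylor's theorem shows that the adapter outputs differ by at most $Cr^\beta$. The targets then differ at $x$ by at most $Cr^{\alpha\beta}\le\varepsilon$. There are $kr^{-t}\le C\varepsilon^{-1/\kappa}$ words. ∎

Lemma 4 gives $\kappa^*\le1/\sigma^*$. For the converse, suppose that schemes with exponent $\sigma$ and $k$ probes exist, and let $\kappa<1/\sigma$. We construct a model of type $(1,\kappa,1)$. Theorem 1(1) then gives every type with a smaller exponent.

**Scales.** Choose $\eta>0$ and then an integer $R$ such that

$$\gamma:=1-2\eta-\kappa\sigma(1+\eta)^2>0,\qquad\sum_{l\ge0}(1+\eta)^{-lR}\le1+\eta,\qquad(1-2\eta)(1+\eta)^R\ge2.$$

Let $\varepsilon_j=2^{-(1+\eta)^j}$. For $j\ge j_0$, take an $\varepsilon_j$-scheme with $M_j$ words and probes $\pi_{j,i}$. For $j_0$ large, $\varepsilon_j\le\frac14$ and $3M_j\le\varepsilon_j^{-\sigma(1+\eta)}$. Each word can also be split into a fixed number $B$ of integers in $[0,\varepsilon_j^{-\eta}]$, which we call its pieces.

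**Extractor.** Treat each residue class of levels modulo $R$ separately, starting from the interval $[0,1]$. At level $j$ in the class, divide every current interval into $M_j$ equal blocks, numbered $1,\dots,M_j$. Keep the closed middle third of each block. These intervals have length

$$\ell_j=\prod_{j_0\le j'\le j,\ j'\equiv j}(3M_{j'})^{-1}\ge\varepsilon_j^{\sigma(1+\eta)^2}.$$

For each probe index $i$, the numbers $\pi_{j,i}(x)$ select a nested sequence of intervals. Its intersection point is a measurable function of $x$. Let $e(x)$ collect these $kR$ points.

**Adapter.** Create one channel for each probe index, residue class and piece index. On each level-$j$ block, place a rescaled copy of a fixed smooth $[0,1]$-valued bump that equals $1$ on the middle third and is supported inside the block. Multiply it by $\varepsilon_{j-1}$ times the chosen piece of the word with that block's number.

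The level-$j$ sum is bounded by $\varepsilon_{j-1}\varepsilon_j^{-\eta}\le\varepsilon_j^{1-2\eta}$. Its $\kappa$-Hölder norm is at most $C\varepsilon_j^{1-2\eta}\ell_j^{-\kappa}\le C\varepsilon_j^\gamma$. The sum over the levels in the class therefore lies in $\mathcal H_1^\kappa$ after division by a fixed constant.

**Head.** Fix $f,f',x$. If the probed words agree at all levels, then $f(x)=f'(x)$. Otherwise, let $j$ be the first level at which they differ. Then $|f(x)-f'(x)|\le C\varepsilon_{j-1}$, where the constant handles $j=j_0$.

Before normalization, the level-$j$ terms of some channel differ at $x$ by at least $\varepsilon_{j-1}$. Its earlier terms agree, and its later terms contribute at most

$$\sum_{l\ge1}\varepsilon_{j+lR}^{1-2\eta}\le\sum_{l\ge1}\varepsilon_j^{2l}\le\varepsilon_{j-1}/2 .$$

Lemma 1 now applies with $a=\alpha=1$ on $Z=\{(x,e(x))\}$, where both $f(x)$ and the adapter outputs are uniformly Hölder. The coordinates of $\Sigma$ pass through identity channels, as in A.1. ∎

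### A.7 Proof of Theorem 3

Let $x_1,\dots,x_U$ be the centers of the $U=2^{jd}$ dyadic cubes of side $2^{-j}$. Take a smooth $[0,1]$-valued bump $\chi$ supported in $(-\frac12,\frac12)^d$, with $\chi(0)=1$. For a fixed small $c_0$, all the functions

$$f_b(x)=c_02^{-js}\sum_{\nu=1}^U b_\nu\,\chi(2^j(x-x_\nu)),\qquad b\in\{0,1\}^U,$$

lie in $\mathcal H_d^s$.

A *decoder* with positive integer parameters $(k,w,M)$ specifies, for each $\nu$, $k$ addresses and a Boolean function of the $kw$ bits read there. As the table varies, it generates at most $2^{Mw}$ strings $b$. Call it *small* if $kw\le j^2$ and $Mw<U$. For large $j$, the number of small decoders is at most

$$j^4U\big(U^{j^2}2^{2^{j^2}}\big)^U<2^{L_j},\qquad L_j=4^{j^2}.$$

Each small decoder generates at most half of all strings, so it generates $L_j$ independent uniform strings with probability at most $2^{-L_j}$. By a union bound, there is a set of at most $L_j$ strings that no small decoder generates in full. Let $\mathcal F_0$ consist of $0$ and the corresponding functions $f_b$, over all large $j$.

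Functions from levels with $c_02^{-js}\le\varepsilon$ are within $\varepsilon$ of zero. The remaining levels contain at most $\exp(C\log^2(1/\varepsilon))$ functions. This proves the entropy bound.

Suppose that a model of exponent $\kappa>s/d$ caulks $\mathcal F_0$. Apply Lemma 4 with $\varepsilon=c_02^{-js}/2$. Among the chosen level-$j$ functions, the words probed at $x_\nu$ determine $b_\nu$. This gives a decoder generating all the chosen strings, with $kw\le Cj$ and $Mw\le Cj2^{js/\kappa}$. It is small for large $j$, a contradiction.

Thus $\kappa^*(\mathcal H_d^s)\le\kappa^*(\mathcal F_0)\le s/d$. Corollary 1 gives equality. ∎

### A.8 Proof of Theorem 4

For a unit vector $\omega$ and $\nu=1,\dots,N$, define the disjoint slabs

$$V_{\omega,\nu}=\big\{x:\|x-x_0\|_2\le\tfrac12,\ |4N\omega\cdot(x-x_0)-\nu|\le\tfrac14\big\}.$$

Each has volume at least $c/N$. Using disjoint bumps for $\varphi$, we see that for every $b\in\{0,1\}^N$ some member of $\mathcal S_d^s$ equals $c_0N^{-s}b_\nu$ on $V_{\omega,\nu}$ for all $\nu$.

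Let the model have exponent $\kappa$, and apply Lemma 4 with $\varepsilon=c_0N^{-s}/2$. After adding unused words, we have $M\asymp N^{s/\kappa}$ and $w\le C\log N$. For fixed $\omega$, the words probed at any point of $V_{\omega,\nu}$ determine $b_\nu$.

**Sampling words.** Set $p=(C_1/M)^{1/(4k+1)}$ for a large constant $C_1$. Then $p\le1$ for large $N$. Call a word *heavy* if the set of points that probe it has volume greater than $1/(pM)$, and *light* otherwise. There are at most $kpM$ heavy words.

Let $W$ contain every heavy word and, independently, each light word with probability $p$. Let $Y_{\omega,\nu}$ be the fraction of $V_{\omega,\nu}$ whose probes all lie in $W$. Then $\mathbb E_WY_{\omega,\nu}\ge p^k$.

Write $x\sim x'$ if $x$ and $x'$ probe a common light word. Let $\Gamma_{\omega,\nu}$ be the probability of this relation for two independent uniform points of the slab. For unrelated points, the events that their probes lie in $W$ are independent. Hence $\operatorname{Var}_WY_{\omega,\nu}\le\Gamma_{\omega,\nu}$, and Chebyshev's inequality gives

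$$\mathbb P_W\{Y_{\omega,\nu}=0\}\le p^{-2k}\Gamma_{\omega,\nu}.\tag{9}$$

**Averaging over directions.** For $\omega$ uniform on the sphere, $\mathbb P\{|\omega\cdot v|\le1/N\}\le C/(N\|v\|_2)$. Therefore

$$\mathbb E_\omega\frac1N\sum_\nu\Gamma_{\omega,\nu}\le CN\iint_{x\sim x'}\mathbb P\{|\omega\cdot(x-x')|\le\tfrac1N\}\,dx\,dx'\le C\iint_{x\sim x'}\frac{dx\,dx'}{\|x-x'\|_2}.$$

For fixed $x$, the set $A_x=\{x':x'\sim x\}$ has volume at most $k/(pM)$. Comparing it with a ball of the same volume centered at $x$ bounds the inner integral by $C\,\mathrm{vol}(A_x)^{1-1/d}\le C\,\mathrm{vol}(A_x)^{1/2}$.

By (9), the expected fraction of slabs with $Y_{\omega,\nu}=0$ is at most $Cp^{-2k}(pM)^{-1/2}=CC_1^{-1/2}$. Choose $C_1$ to make this at most $1/8$.

**Counting.** By Markov's inequality, more than half of the slabs have $Y_{\omega,\nu}=0$ with probability at most $1/4$. Likewise, $W$ has more than $(k+4)pM$ words with probability at most $1/4$. Fix $(\omega,W)$ for which neither happens.

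The contents of $W$ determine at least $N/2$ of the freely chosen bits $b_\nu$. Thus

$$N/2\le(k+4)pMw\le CN^{\frac s\kappa\cdot\frac{4k}{4k+1}}\log N.$$

Letting $N\to\infty$ gives $\kappa\le\frac{4k}{4k+1}s$. ∎
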